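# A Four-Thirds Law for Thresholded Minimum Variance Beamforming with a Rank-One Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

A thresholded beamformer deletes the small entries of the sample sensor covariance before minimizing the output variance. In magnetoencephalography (MEG) this covariance is dense, and the deletion can make it indefinite, so that no minimum exists. We ask how many time samples $J$ prevent this with $n$ sensors. We assume stationary Gaussian data, independently sampled sensor positions, a threshold $A\sqrt{\log(n)/J}$, and $J/n\to\infty$. For a rank-one signal whose field has a regular nodal line, positive definiteness has a sharp transition at a constant times $n^{4/3}\log n$. The constant comes from the norm of a Hardy-type operator and is explicit for a dipole in a spherical head. For such signals we also find the limit of the activity map after eigenvalue clipping and diagonal loading. When the loading equals the noise variance, the map away from the sources is correct far above and far below the transition, but can be biased at it. For signals of higher rank, $J\gg n\log^2 n$ suffices under a nondegeneracy condition on the zero set of the covariance. The previous guarantee, proved for more general data and arrays, required $J\gg n^4\log n$.

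**Keywords:** MEG neuroimaging, vector-beamforming, covariance thresholding, phase transition, Hardy operator

## 1. Introduction

MEG measures the magnetic field of neuronal currents on a helmet around the head. With $n$ sensors and $q$ dipolar sources, the recordings are modeled as

$$\mathbf Y(t)=\sum_{k=1}^q H_k\mathbf m_k(t)+\varepsilon(t),\qquad t=1,\dots,J, \tag{1.1}$$

where $H_k$ is the lead field matrix of source $k$, $\mathbf m_k(t)$ is its moment, and $\varepsilon(t)$ is sensor noise. The linearly constrained minimum variance beamformer (Van Veen et al., 1997) visits each candidate location and finds the unit-gain filter with the smallest estimated output variance. These minima, suitably normalized, form a map of brain activity.

The effect of a finite sample is well understood when the variance is estimated by the sample covariance, with or without diagonal loading (Reed et al., 1974; Rubio et al., 2012; Cheng et al., 2026). Zhang et al. (2014) and Zhang and Liu (2015) proposed to threshold the sample covariance first. The best guarantee we know for the resulting vector-beamformer is Theorem 6 of the latter paper, which requires $J\gg n^4\log n$. Its authors point out two difficulties. Their condition is far from the empirical rule that a few samples per sensor are enough (Rodríguez-Rivera et al., 2006). Also, the thresholded matrix is sometimes indefinite, so they repair its spectrum before using it.

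Work on thresholding does not say when this failure occurs. Bickel and Levina (2008) prove positive definiteness for sparse covariances. Guillot and Rajaratnam (2012, 2015) show that it can fail for suitably constructed matrices. Fan and Montanari (2019) study the spectrum of thresholded noise, and Fan et al. (2013) avoid the problem in factor models by removing the factors first. In MEG the dense signal itself is thresholded. Its entries are small wherever a field changes sign, and every dipole field on a sphere does so.

We therefore ask when the thresholded beamformer exists, and what the repaired one computes when it does not. A count suggests the answer for a rank-one signal. At threshold $\tau$, about $n\tau$ sensors lie so close to the nodal line that most of their covariances are deleted. The deleted block has size about $n\tau\times n$, entries of order $\tau$, and aligned signs. Its norm is thus of order $n\tau^{3/2}$, which reaches the noise level when $J\asymp n^{4/3}\log n$. For Gaussian data and random sensor positions, we prove that this is the transition, find its constant, and describe the activity map across it.

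Section 2 recalls the procedure, and Section 3 states the results. Section 4 treats the spherical head. Section 5 discusses limitations, and Section 6 contains the proofs. We write $\|\cdot\|$ for operator and $L^2$ norms, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The notation $a_n\gg b_n$ means $a_n/b_n\to\infty$.

## 2. Methodology

### 2.1 Thresholding and repair

Let $\hat C=(\hat c_{ij})$ be the centered sample covariance of $\mathbf Y(1),\dots,\mathbf Y(J)$, with divisor $J$. For a fixed $A>0$, put

$$\tau=A\sqrt{\log(n)/J},\qquad \hat C(\tau)=\big(\hat c_{ij}\,1(|\hat c_{ij}|\ge\tau)\big).$$

The repaired estimator of Zhang and Liu (2015, Section 2.1) is

$$\tilde C=\hat C(\tau)_++\epsilon_0I_n,$$

where the subscript $+$ replaces negative eigenvalues by zero. They recommend a loading $\epsilon_0$ at or just above the largest eigenvalue of the noise covariance. We treat $\epsilon_0$ as a fixed constant.

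### 2.2 Beamforming

Let $H_x$ be the $n\times d$ lead field matrix at a location $x$, where $d\le3$, and let $\sigma^2$ be the noise variance. Given a covariance estimate $B$, the *projection step* minimizes $\operatorname{tr}(W^TBW)$ subject to $W^TH_x=I_d$.

If $B$ is positive definite and $H_x$ has full column rank, then $W^TBW$ has a least value in the semidefinite order. This value and the neuronal activity index are

$$\hat\Sigma_x(B)=(H_x^TB^{-1}H_x)^{-1},\qquad \mathrm{NAI}_x(B)=\frac{\operatorname{tr}\hat\Sigma_x(B)}{\sigma^2\operatorname{tr}[(H_x^TH_x)^{-1}]}.$$

Both are therefore monotone in $B$. If instead $B$ has more than $d$ negative eigenvalues, some $w$ satisfies $H_x^Tw=0$ and $w^TBw<0$. The projection step is then unbounded below.

## 3. Theory

Let $\mu$ be a probability measure on the helmet $\mathcal M$. We use two standing conditions.

**(A1):** The sensor positions $s_1,\dots,s_n$ are independent with law $\mu$. Row $i$ of $H_x$ is $h_x(s_i)^T$, where $h_x:\mathcal M\to\mathbb R^d$ is bounded and has linearly independent components in $L^2(\mu)$.

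**(A2):** The joint moment process and the noise channels are centered stationary Gaussian processes with bounded spectral densities, and their laws do not depend on $n$ or $J$. The noise channels are independent and identically distributed, with variance $\sigma^2>0$. Moments, noise and positions are mutually independent.

The sources may be correlated with each other. The signal at position $s$ can be written as $\ell(s)^Tz(t)$, where $z(t)\in\mathbb R^r$ has identity covariance and $\ell$ has linearly independent components in $L^2(\mu)$. We call $r$ the rank of the signal. Given the positions, the sensor covariance is

$$C=(c_{ij})=\big(K(s_i,s_j)\big)+\sigma^2I_n,\qquad K(s,s')=\ell(s)^T\ell(s').$$

### 3.1 Positive definiteness when the signal has rank one

One dipole of fixed orientation gives rank one. So does any collection of such dipoles with a common time-course, as in the first two simulation scenarios of Zhang and Liu (2015).

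**(A3):** $K(s,s')=g(s)g(s')$, and $\mu(|g|\le t)/t\to\rho\in(0,\infty)$ as $t\downarrow0$.

For example, let $\mu$ have a continuous positive density $p$ on a closed smooth surface, and let $g$ be smooth with a nonempty zero set on which $\nabla g\neq0$. The coarea formula gives (A3) with $\rho=2\int_{\{g=0\}}p/|\nabla g|$.

Let $G$ be the integral operator on $L^2(\mu)$ with kernel

$$G(s,s')=\frac\rho3\,\frac{g(s)g(s')}{\max(|g(s)|,|g(s')|)^3}.$$

As a function of the field values, this kernel is homogeneous of degree $-1$, like the kernel in Hardy's inequality. Lemma 9 shows that $G$ is bounded and positive semidefinite. Let $P$ be the orthogonal projection onto $g^\perp$, and set

$$R=(PGP)^{1/2},\qquad \kappa=\|R\|,\qquad \beta_n=n\tau^{3/2}.$$

**Theorem 1** *Assume (A1)–(A3) and $J/n\to\infty$. Then:*

*(1) $\lambda_{\min}(\hat C(\tau))=\sigma^2-\kappa\beta_n+o_p(1+\beta_n)$.*

*(2) $\kappa\ge2\rho/3$, with equality if $|g|$ has a density bounded by $\rho$.*

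*(3) If $\liminf(2\rho/3)\beta_n>\sigma^2$, the number of negative eigenvalues of $\hat C(\tau)$ tends to infinity in probability.*

**Corollary 2** *Under the same conditions, let*

$$J_*=A^2(\kappa n/\sigma^2)^{4/3}\log n.$$

*With probability tending to one, $\hat C(\tau)$ is positive definite if $\liminf J/J_*>1$, and indefinite if $\limsup J/J_*<1$. In the second case, if $\kappa=2\rho/3$, then with probability tending to one the projection step is unbounded below at all locations simultaneously.*

### 3.2 The activity map when the signal has rank one

Define

$$\psi(u)=\frac12\left[\frac1{\sigma^2+u+\epsilon_0}+\frac1{(\sigma^2-u)_++\epsilon_0}\right],\qquad \psi(\infty)=\frac1{2\epsilon_0}.$$

We use the convention $\infty\cdot0=0$. Thus $\psi(\infty R)$ equals $\psi(0)$ on $\ker R$ and $\psi(\infty)$ on its orthogonal complement.

**Theorem 3** *Assume (A1)–(A3), $J/n\to\infty$ and $\beta_n\to\beta\in[0,\infty]$. Let $\epsilon_0>0$, or let $\epsilon_0=0$ and $\kappa\beta<\sigma^2$. Then, at every fixed location $x$,*

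$$\frac1nH_x^T\tilde C^{-1}H_x\longrightarrow M_{x,\beta}:=\Big(\big\langle Ph_{x,j},\,\psi(\beta R)\,Ph_{x,k}\big\rangle\Big)_{j,k\le d}$$

*in probability.*

Let $\mathcal O\subset L^2(\mu)$ be the closed subspace of functions $f\circ g$ with $f$ odd. We compare the repaired map with the map of the true covariance under the same loading.

**Corollary 4** *In Theorem 3, let $\epsilon_0>0$, and suppose that $g$ is not in the span of the components of $h_x$. Then $\mathrm{NAI}_x(\tilde C)/\mathrm{NAI}_x(C+\epsilon_0I_n)$ converges in probability to a constant $Q_\beta$. If all components of $Ph_x$ are orthogonal to $\mathcal O$, then $Q_\beta=1$. Otherwise:*

*(1) $Q_0=1$.*

*(2) $Q_\infty=1$ if and only if $\epsilon_0=\sigma^2$.*

*(3) If $\epsilon_0=\sigma^2$ and $0<\beta<\infty$, then $3/4\le Q_\beta<1$.*

**Remark 5** With $\epsilon_0=\sigma^2$, the index at such a location is correct for $n\ll J\ll J_*$, biased when $J/J_*$ has a finite positive limit, and correct again for $J\gg J_*$. The first regime owes its correctness to a cancellation. Thresholding splits each direction in $\mathcal O\cap g^\perp$ equally between large positive and large negative eigenvalues. After the repair, these receive inverse weights $0$ and $1/\epsilon_0$. Their average equals the correct weight $1/(\sigma^2+\epsilon_0)$ only when $\epsilon_0=\sigma^2$, which is the base value recommended by Zhang and Liu (2015).

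### 3.3 Signals of any rank

**(A4):** $\mathcal M$ is a compact subset of a smooth surface on which $\ell$ is smooth, and $\mu$ has a bounded density with respect to area.

In local coordinates, form the $3\times3$ matrix

$$\Gamma(s,s')=\begin{pmatrix}K&(\nabla_{s'}K)^T\\ \nabla_sK&\nabla_s\nabla_{s'}^TK\end{pmatrix}.$$

It is the cross-covariance, between two positions, of the field and its two tangential derivatives. Let $m_*$ be its smallest rank on $\{K=0\}\subset\mathcal M^2$, with $m_*=3$ if that set is empty. A rank-one field with a regular nodal line has $m_*=1$.

**Theorem 6** *Assume (A1), (A2) and one of the following:*

*(1) $J\gg n^2\log n$;*

*(2) (A4), $m_*\ge1$ and $J\gg n^{4/3}\log n$;*

*(3) (A4), $m_*\ge2$ and $J\gg n\log^2n$.*

*Then $(1-\delta_n)C\preceq\hat C(\tau)\preceq(1+\delta_n)C$ with $\delta_n=o_p(1)$. Consequently $\mathrm{NAI}_x(\hat C(\tau))/\mathrm{NAI}_x(C)\to1$ in probability, uniformly over all $x$ for which $H_x$ has full column rank.*

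By Corollary 2, the sample size in (2) cannot be improved. Estimating the source covariances themselves is easier once the matrix has been repaired.

**Theorem 7** *Assume (A1), (A2), $J/n\to\infty$ and $\epsilon_0>0$. Let the sources at $x_1,\dots,x_q$ be mutually uncorrelated, with covariances $\Sigma_k\succeq0$, and let the components of $h_{x_1},\dots,h_{x_q}$ be jointly linearly independent. Put $p_\tau=(\mu\otimes\mu)(|K|\le2\tau)$. Then*

$$\|\hat\Sigma_{x_k}(\tilde C)-\Sigma_k\|=O_p\Big(\frac1n+\frac nJ\,(1+p_\tau\log n)\Big).$$

*Under (A3), or under (A4) with $m_*\ge1$, the rate is $O_p(1/n+n/J)$.*

Inactive locations are covered by taking $\Sigma_k=0$.

## 4. The spherical head model

Let radial magnetometers be placed uniformly on the unit sphere around a spherical conductor. A dipole with moment $\mathbf m$ at $x\neq0$ produces a reading proportional to $\mathbf m\cdot(x\times s)/|s-x|^3$ (Sarvas, 1987). The radial part of the moment is silent, so $d=2$.

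Put one source at $(0,0,b)$, where $0<b<1$, and write

$$s=(\sqrt{1-y^2}\cos\vartheta,\sqrt{1-y^2}\sin\vartheta,y),\qquad V(y)=1+b^2-2by.$$

For a fixed tangential orientation we may take $g=\alpha\sqrt{1-y^2}\cos\vartheta\,V(y)^{-3/2}$, with $\alpha>0$.

**Proposition 8** *(1) For a fixed orientation, (A3) holds with*

$$\rho=\frac1{\pi\alpha}\int_0^\pi(1+b^2-2b\cos u)^{3/2}\,du,\qquad \kappa=\frac{2\rho}3.$$

*Statements (1)–(3) of Corollary 4 apply at almost every location.*

*(2) If the tangential moment has a nonsingular covariance, then (A4) holds with $m_*=2$.*

Thus a dipole of fixed orientation needs order $n^{4/3}\log n$ samples, while $J\gg n\log^2n$ suffices once its orientation fluctuates by any fixed amount.

To see the scale, take $A=\sigma^2$ and a deep source, so that $\rho\approx1/\alpha$ and $\mathrm{SNR}:=\|g\|^2/\sigma^2\approx\alpha^2/(3\sigma^2)$. Then $J_*\approx(4n^2/(27\,\mathrm{SNR}))^{2/3}\log n$, which is about $3300$ for $n=306$ and $\mathrm{SNR}=1$. This only evaluates the asymptotic formula; we claim no finite-sample accuracy for it.

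## 5. Discussion and Conclusion

The cost of thresholding a dense covariance depends on how that covariance vanishes. Arguments based on absolute row sums bound the deleted matrix by $n\tau$. For a rank-one field with a regular nodal line, its true size at the transition is of order $n\tau^{3/2}$, and one operator determines both the loss of positive definiteness and the distortion of the map.

Our conditions on the data and the array are stronger than those of Zhang and Liu (2015), who allow non-Gaussian mixing processes and fixed sensors. At the transition the nodal strip has width $n^{-2/3}$, which is below the sensor spacing $n^{-1/2}$, so a regular grid would need a separate counting argument. We do not treat data-driven choices of $A$ or $\epsilon_0$, and we do not claim that cases (1) and (3) of Theorem 6 are sharp.

## 6. Proofs

Constants $c$ may change from line to line. Put $\phi(u)=u\,1(|u|<1)$, and denote the deleted matrix by

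$$D=\hat C-\hat C(\tau)=\big(\tau\phi(\hat c_{ij}/\tau)\big).$$

Given the positions $\mathbf s$, the series $w^T\mathbf Y(t)/(w^TCw)^{1/2}$ is a unit-norm combination of the components of $z(t)$ and $\varepsilon(t)/\sigma$. Its spectral density is therefore bounded uniformly in $w$, $n$ and $\mathbf s$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the Gaussian tail of the sample mean give

$$\mathbb P\big(|w^T(\hat C-C)w|>u\,w^TCw\mid\mathbf s\big)\le4e^{-J\min(u,u^2)/c}.$$

For $J\ge n$, a $1/4$-net of the unit sphere with at most $9^n$ points yields

$$\eta:=\|C^{-1/2}\hat CC^{-1/2}-I_n\|=O_p(\sqrt{n/J}). \tag{6.1}$$

Since the $c_{ii}$ are bounded, polarization yields

$$\mathbb E[(\hat c_{ij}-c_{ij})^4\mid\mathbf s]\le c/J^2,\qquad \mathbb P\big(\max_{i,j}|\hat c_{ij}-c_{ij}|>c\tau\big)\to0. \tag{6.2}$$

We often use Schur's test. If $N$ has nonnegative entries and a positive vector $p$ satisfies $Np\le ap$ and $N^Tp\le bp$, then $\|N\|\le\sqrt{ab}$. The bound extends to matrices whose absolute entries are dominated by $N$, and to integral kernels. The weight $v^{-1/2}$ used below is the classical one for homogeneous kernels (Hardy et al., 1952, Chapter IX).

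### 6.1 The limiting operator

Sections 6.1–6.3 assume (A1)–(A3) and $J/n\to\infty$. Write $g_i=g(s_i)$ and $v_i=|g_i|$. Let $\nu$ be the law of $|g|$ and $\nu_n$ the empirical law of the $v_i$. By (A3), $\nu[0,t]\le ct$ for all $t$.

The empirical distribution function $F_n$ of a uniform sample satisfies $\sup_tF_n(t)/t=O_p(1)$, and $\sup_{t\ge t_n}|F_n(t)/t-1|=o_p(1)$ whenever $nt_n\to\infty$ (see Wellner, 1978). The quantile transform gives

$$\Lambda_n:=\sup_{t>0}\frac{\nu_n[0,t]}t=O_p(1),\qquad \sup_{t\ge n^{-4/5}}\Big|\frac{\nu_n[0,t]}{\nu[0,t]}-1\Big|=o_p(1). \tag{6.3}$$

In particular, $\int f\,d\nu_n\le\Lambda_n\int_0^\infty f$ and $\int f\,d\nu\le c\int_0^\infty f$ for every nonnegative nonincreasing $f$. Put $G_n=(G(s_i,s_j)/n)$.

**Lemma 9** *The kernel $|G|$ defines a bounded operator, and the entrywise absolute value of $G_n$ has norm $O_p(1)$. Moreover, $G\succeq0$ and $\ker G=\mathcal O^\perp$. For $0<\gamma<2\rho/3$, the spectral subspace of $R$ for $(\gamma,\infty)$ has infinite dimension. If $\nu$ has a density bounded by $\rho$, then $\kappa\le2\rho/3$.*

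**Proof** At absolute field values $u$ and $v$,

$$|G|=\frac\rho3\frac{\min(u,v)}{\max(u,v)^2}\le\frac{\rho}{3\max(u,v)}.$$

The function $u\mapsto u^{-1/2}/\max(u,v)$ is decreasing and has integral $4v^{-1/2}$. Schur's test gives both boundedness claims. If the density is at most $\rho$, the last claim follows in the same way from

$$\int_0^\infty\frac\rho3\frac{\min(u,v)}{\max(u,v)^2}\,u^{-1/2}\rho\,du=\frac{4\rho^2}9v^{-1/2}.$$

Direct integration gives $G(s,s')=\rho\int_0^\infty\phi(ug(s))\phi(ug(s'))\,du$. Hence

$$\langle a,Ga\rangle=\rho\int_0^\infty u^2\Big(\int_{|g|<1/u}ga\,d\mu\Big)^2du\ge0.$$

This vanishes exactly when $\mathbb E_\mu[\operatorname{sgn}(g)a\mid|g|]=0$, that is, when $a\perp\mathcal O$.

Finally, let $a_t=\operatorname{sgn}(g)|g|^{-1/2}1(t\le|g|\le e^Nt)$. By (A3), the measure $t^{-1}\nu(t\,\cdot)$ converges vaguely to $\rho$ times Lebesgue measure as $t\downarrow0$. In logarithmic coordinates this gives

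$$\frac{\langle a_t,Ga_t\rangle}{\|a_t\|^2}\to\frac{\rho^2}{3N}\int_0^N\!\!\int_0^Ne^{-3|y-y'|/2}\,dy\,dy'.$$

The right side tends to $4\rho^2/9$ as $N\to\infty$. The vectors $a_t/\|a_t\|$ tend weakly to zero, and $G-R^2$ has finite rank. So the essential norm of $R^2$ is at least $4\rho^2/9$, which proves the remaining claim. ∎

### 6.2 The spectrum of the deleted matrix

We first remove the sampling noise. Let

$$T=\big(n^{-1}\tau^{-1/2}\phi(g_ig_j/\tau)\big).$$

**Lemma 10** *We have $\|D\|_F=o_p(\sqrt n)$. If $\tau<n^{-3/4}$, then $\|D\|=o_p(1)$. If $\tau\ge n^{-3/4}$, then $\|T\|=O_p(1)$ and $\|D/\beta_n-T\|=o_p(1)$.*

**Proof** For $i\ne j$, write $\hat c_{ij}/\tau=u+e$, where $u=g_ig_j/\tau$. By (6.2), $\mathbb E[e^4\mid\mathbf s]\le c/\log^2n$. Also,

$$\mathbb P(v_iv_j\le t)\le\mathbb E\min(1,ct/v_j)\le ct\log(2+1/t).$$

Summing over dyadic ranges of $|u|$ gives

$$\mathbb E(1+|u|)^{-4}\le c\tau\log(1/\tau). \tag{6.4}$$

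Markov's inequality gives $\mathbb P(|u+e|<1\mid\mathbf s)\le c(1+|u|)^{-4}$. Therefore

$$\mathbb E\|D\|_F^2\le n\tau^2+cn^2\tau^3\log(1/\tau).$$

Since $\tau=o(\sqrt{\log(n)/n})$, the first two claims follow.

Now let $\tau\ge n^{-3/4}$. For an interval $I$, define $N_I=(n^{-1}\tau^{-1/2}1(v_iv_j/\tau\in I))$. Since $\int_{[0,t]}v^{-1/2}d\nu_n\le2\Lambda_n\sqrt t$, Schur's test with weights $v_i^{-1/2}$ gives

$$\|T\|\le\|N_{[0,2]}\|\le2\sqrt2\,\Lambda_n. \tag{6.5}$$

Fix $\delta\in(0,1/2)$, and consider the part of $N_{[1-\delta,1+\delta]}$ where $v_j\le v_i$. Its row $i$ vanishes unless $t=\tau/v_i$ lies in $[\tau/\|g\|_\infty,\sqrt{2\tau}]$. Uniformly on that range, (6.3) and (A3) give

$$\nu_n[(1-\delta)t,(1+\delta)t]=(2\rho\delta+o_p(1))t.$$

The weighted row sums are thus at most $(c\delta+o_p(1))v_i^{-1/2}$. The weighted column sums are bounded as in (6.5). Adding the transpose, we obtain

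$$\|N_{[1-\delta,1+\delta]}\|\le c\sqrt{\delta\Lambda_n}+o_p(1). \tag{6.6}$$

Split the off-diagonal entries of $D/\beta_n-T$ according to whether $|e|\le\delta$. If $|e|\le\delta$, then

$$|\phi(u+e)-\phi(u)|\le\delta\,1(|u|\le2)+1\big(\big||u|-1\big|\le\delta\big).$$

By (6.5) and (6.6), these entries contribute norm at most $c\delta\Lambda_n+c\sqrt{\delta\Lambda_n}+o_p(1)$.

If $|e|>\delta$, the difference is at most $2$, and it vanishes unless $|e|\ge|u|-1$. By Markov's inequality and (6.4), these entries have expected squared Frobenius norm at most

$$\frac4\tau\,\mathbb P\big(|e|\ge\max(\delta,|u|-1)\big)\le c_\delta\frac{\log(1/\tau)}{\log^2n}\to0.$$

The diagonal contributes at most $2/(n\sqrt\tau)\to0$. Letting $\delta\downarrow0$ completes the proof. ∎

Give $\mathbb R^n$ the inner product $\langle w,w'\rangle_n=w^Tw'/n$ and its norm $\|\cdot\|_n$. Vector errors $o_p(1)$ refer to this norm. For $a\in L^2(\mu)$, write $[a]=(a(s_i))_{i\le n}$. Let $P_n$ be the projection onto $[g]^\perp$, and put $X=P_nTP_n$.

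**Lemma 11** *Let $\tau\ge n^{-3/4}$. For continuous $f$ and $a,b\in L^2(\mu)$,*

$$\langle[a],f(X)[b]\rangle_n\to\tfrac12\big\langle a,(f(R)+f(-R))b\big\rangle \tag{6.7}$$

*in probability. Moreover, $\lambda_{\max}(X)$ and $\|X\|$ both tend to $\kappa$ in probability.*

**Proof** *Step 1: the square of $T$.* With $t=\tau/\max(v_i,v_j)$,

$$(T^2)_{ij}=\frac{g_ig_j}{n\tau^3}\int_{[0,t)}v^2\,d\nu_n(v).$$

If $\max(v_i,v_j)\ge\tau^{3/4}$, then $\tau/\|g\|_\infty\le t\le\tau^{1/4}$. Integration by parts, (6.3) and $n^{-4/5}=o(\tau)$ show that the integral is $(1+o_p(1))\rho t^3/3$, uniformly on this range. Hence

$$(T^2)_{ij}=(1+o_p(1))(G_n)_{ij}\quad\text{uniformly for }\max(v_i,v_j)\ge\tau^{3/4}. \tag{6.8}$$

By Lemma 9, these entrywise errors form a matrix of norm $o_p(1)$.

*Step 2: spectral measures.* First let $a$ and $b$ be bounded and vanish where $|g|$ is below a positive constant. Then $G(s,s')a(s')$ is bounded, so a variance calculation gives $\mathbb E\|G_n[a]-[Ga]\|_n^2=O(1/n)$. Also, $T[b]$ is supported where $v_i\le c\tau$, which is eventually disjoint from the support of $[a]$. Together with (6.8), this gives

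$$T^2[a]=[Ga]+o_p(1),\qquad \langle[a],T[b]\rangle_n=o_p(1).$$

Such functions are dense in $L^2(\mu)$. Both statements extend to all $a,b$, because $\|T\|=O_p(1)$, $G$ is bounded, and $\|[a]\|_n\to\|a\|$.

The law of large numbers gives $P_n[a]=[Pa]+o_p(1)$. The second statement above gives $P_nT[a]=T[a]+o_p(1)$. It follows that

$$X^2[a]=[R^2a]+o_p(1),\qquad \langle[a],X[b]\rangle_n=o_p(1).$$

This proves (6.7) for polynomials, and then for continuous $f$ by approximation. Taking $f\ge0$ supported near $\kappa$ shows that $\lambda_{\max}(X)\ge\kappa-o_p(1)$.

*Step 3: a uniform bound away from the nodal line.* We claim that, uniformly over $w$ supported on $\{i:v_i\ge\tau^{3/4}\}$,

$$\|Tw\|_n\le(\kappa+o_p(1))\|w\|_n+c|\langle w,[g]\rangle_n|. \tag{6.9}$$

Fix $\delta\in(0,1)$, and let $S_k=\{(1+\delta)^k\le|g|<(1+\delta)^{k+1}\}$ for $k\in\mathbb Z$. Discard the null bins, which almost surely contain no sensor. Uniformly over the bins meeting $\{|g|\ge\tau^{3/4}\}$, the number of sensors in $S_k$ is $(1+o_p(1))n\mu(S_k)$. For bins below a small level depending on $\delta$, this follows from (A3) and (6.3). For the finitely many other bins, it is the law of large numbers.

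Define, on each $S_k$,

$$g^\delta=\operatorname{sgn}(g)(1+\delta)^k,\qquad a_w=\frac{\operatorname{sgn}(g)}{n\mu(S_k)}\sum_{s_i\in S_k}\operatorname{sgn}(g_i)w_i.$$

By Cauchy–Schwarz, $\|a_w\|\le(1+o_p(1))\|w\|_n$. Let $G^\delta$ and $G_n^\delta$ be defined with $g^\delta$ in place of $g$. Then, exactly,

$$\langle w,G_n^\delta w\rangle_n=\langle a_w,G^\delta a_w\rangle,\qquad \langle w,[g^\delta]\rangle_n=\langle a_w,g^\delta\rangle.$$

Rounding changes $g$ and each kernel value by a factor $1+O(\delta)$. Lemma 9 and (6.8) therefore give

$$\|Tw\|_n^2\le\|G^{1/2}a_w\|^2+\big(c\delta(1+\Lambda_n)+o_p(1)\big)\|w\|_n^2.$$

Now use $\|G^{1/2}a\|\le\kappa\|a\|+c|\langle a,g\rangle|$ and let $\delta\downarrow0$. This proves (6.9).

*Step 4: all vectors.* We average over a cutoff, in the spirit of localization arguments for Schrödinger operators. Let $\|w\|_n=1$ and $w\perp[g]$. For $\theta\in[\tau^{1/3},\tau^{1/4}]$, split $w=w_L+w_M+w_H$ according to

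$$v_i<\tau/\theta,\qquad \tau/\theta\le v_i<\theta,\qquad v_i\ge\theta.$$

Since $T_{ij}=0$ unless $v_iv_j<\tau$,

$$\langle w,Tw\rangle_n=2\langle w_L,Tw_H\rangle_n+\langle w_M,Tw_M\rangle_n+\xi_\theta,$$

where $\xi_\theta$ collects the pairs with $\max(v_i,v_j)<\theta<\tau/\min(v_i,v_j)$.

Choose $\log\theta$ uniformly in its range. A pair with $u=v_iv_j/\tau<1$ enters $\xi_\theta$ with probability at most $12\log(1/u)/\log(1/\tau)$. Since $|T_{ij}|=n^{-1}\tau^{-1/2}u$ and $u\log(1/u)\le1$, some $\theta$ satisfies

$$|\xi_\theta|\le\frac{12\|N_{[0,2]}\|}{\log(1/\tau)}=o_p(1).$$

This bound does not depend on $w$.

Both $w_M$ and $w_H$ are supported where $v_i\ge\tau^{3/4}$. Each has inner product at most $\theta$ in absolute value with $[g]$; for $w_H$ this uses $w\perp[g]$. By (6.9),

$$|\langle w,Tw\rangle_n|\le\kappa\big(2\|w_L\|_n\|w_H\|_n+\|w_M\|_n^2\big)+o_p(1)\le\kappa+o_p(1),$$

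uniformly in $w$. Hence $\|X\|\le\kappa+o_p(1)$. ∎

### 6.3 Rank-one signals

By passing to subsequences, we may treat $\tau<n^{-3/4}$ and $\tau\ge n^{-3/4}$ separately. In the first case $\beta_n\to0$ and $\|D\|=o_p(1)$. Thus, in both cases, Lemmas 10 and 11 show that $\lambda_{\max}(P_nDP_n)$ and $\|P_nDP_n\|$ equal $\kappa\beta_n+o_p(1+\beta_n)$. Write $B=\hat C(\tau)$ and $\mathbf e=[g]/|[g]|$.

**Proof of Theorem 1.** On $\mathbf e^\perp$, (6.1) bounds the quadratic form of $\hat C$ by $(1+\eta)\sigma^2$. Restricting to this subspace gives the upper bound in (1).

For the lower bound, let $|w|=1$ and $y=|\mathbf e^Tw|$. Then

$$w^TBw\ge(1-\eta)\big(\sigma^2+|[g]|^2y^2\big)-\|P_nDP_n\|-2\|D\|y.$$

The terms involving $y$ have minimum $-O_p(\|D\|^2/n)=-o_p(1)$. This proves (1). Part (2) is contained in Lemma 9.

For (3), choose $\gamma<2\rho/3$ with $\liminf\gamma\beta_n>\sigma^2$, and put $f(u)=(u-\gamma)_+$. For any $N$, take orthonormal $a_1,\dots,a_N$ in the spectral subspace of $R$ for $(\gamma,\infty)$. By (6.7), the matrix $(\langle[a_j],f(X)[a_k]\rangle_n)$ has a positive definite limit. So, with probability tending to one, $X$ has $N$ eigenvalues above $\gamma$. On the span of their eigenvectors, the form of $B$ is at most $(1+\eta)\sigma^2-\beta_n(\gamma-o_p(1))$, which is negative. ∎

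**Proof of Corollary 2.** We have $\kappa\beta_n/\sigma^2=(J_*/J)^{3/4}$. Apply Theorem 1 and the observation at the end of Section 2.2. ∎

**Proof of Theorem 3.** We first separate the signal direction. By (6.1) and Lemma 10,

$$\mathbf e^TB\mathbf e=n(\|g\|^2+o_p(1)),\qquad |P_nB\mathbf e|=o_p(\sqrt n),\qquad \|P_n(B-B_0)P_n\|=o_p(1), \tag{6.10}$$

where $B_0=\sigma^2I_n-P_nDP_n$. We claim that, for $1\le\gamma_n=o(n)$ and continuous $f$ vanishing at $\pm\infty$,

$$\|f(B/\gamma_n)-P_nf(B_0/\gamma_n)P_n\|=o_p(1). \tag{6.11}$$

For $f(u)=(u-\zeta)^{-1}$ with $\zeta$ nonreal, use block inversion with respect to $\mathbf e$ and $\mathbf e^\perp$. The Schur complement correction has norm $O_p(|P_nB\mathbf e|^2/(n\gamma_n))=o_p(1)$. The other blocks of the inverse have norm $O_p((\gamma_n+|P_nB\mathbf e|)/n)=o_p(1)$. The functions satisfying (6.11) form a uniformly closed algebra, so the Stone–Weierstrass theorem proves the claim.

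Put $F(u)=1/(u_++\epsilon_0)$, so that $\tilde C^{-1}=F(B)$.

*Case $\beta<\infty$.* By Theorem 1, we may replace $F$ by a continuous function that vanishes at $\pm\infty$ and agrees with $F$ on a neighborhood of $[\sigma^2-\kappa\beta,\infty)$. This also covers the permitted case $\epsilon_0=0$. If $\beta=0$, then $B_0=\sigma^2I_n+o_p(1)$. Otherwise, $B_0=\sigma^2I_n-\beta X+o_p(1)$. Now apply (6.11) with $\gamma_n=1$, and then (6.7) if $\beta>0$.

*Case $\beta=\infty$.* By polarization, it suffices to find the limit of $\langle[a],F(B)[a]\rangle_n$ for bounded $a$. Write

$$a=a_0+a_1+a_2,\qquad a_0\in\operatorname{span}(g),\quad a_1\in\mathcal O\cap g^\perp,\quad a_2\in\mathcal O^\perp.$$

All three parts are bounded, because the projection onto $\mathcal O$ is $a\mapsto\operatorname{sgn}(g)\mathbb E_\mu[\operatorname{sgn}(g)a\mid|g|]$.

By (6.10) and Chebyshev's inequality, the spectral measure of $B$ at $\mathbf e$ escapes to $+\infty$. Hence $F(B)[a_0]=o_p(1)$.

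For $a_2$, let $\mathcal F$ be generated by the process $z$, the $v_i$, and the processes $\operatorname{sgn}(g_i)\varepsilon_i$. By symmetry and independence of the noise channels, these processes are jointly independent of the positions. Since

$$\operatorname{sgn}(g_i)Y_i=v_iz+\operatorname{sgn}(g_i)\varepsilon_i,$$

the entries $\operatorname{sgn}(g_ig_j)D_{ij}$ are $\mathcal F$-measurable. Given $\mathcal F$, the variables $\operatorname{sgn}(g_j)a_2(s_j)$ are independent, bounded and centered. Thus

$$\mathbb E\big[\|D[a_2]\|_n^2\mid\mathcal F\big]\le\|a_2\|_\infty^2\|D\|_F^2/n=o_p(1).$$

Also, $\|(I_n-P_n)[a_2]\|_n=O_p(n^{-1/2})$ and $\|D\|=o_p(\sqrt n)$. It follows that $(B_0-\sigma^2I_n)P_n[a_2]=o_p(1)$. By (6.11), the spectral measure of $B$ at $[a_2]$ concentrates at $\sigma^2$. Since $F$ is bounded and continuous,

$$F(B)[a_2]=\frac{[a_2]}{\sigma^2+\epsilon_0}+o_p(1).$$

For $a_1$, apply (6.11) with $\gamma_n=\beta_n$, noting that $B_0/\beta_n=-X+o_p(1)$. By (6.7) and convergence of total mass, the spectral measure of $B/\beta_n$ at $[a_1]$ converges weakly in probability to a symmetric measure of mass $\|a_1\|^2$. The limit has no atom at zero, because Lemma 9 gives $\ker R=\mathcal O^\perp\oplus\operatorname{span}(g)$.

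The functions $F(\beta_nu)$ are uniformly bounded. They converge to $1(u<0)/\epsilon_0$, uniformly outside any neighborhood of zero. Therefore

$$\langle[a_1],F(B)[a_1]\rangle_n\to\frac{\|a_1\|^2}{2\epsilon_0}.$$

The cross terms vanish by the results for $a_0$ and $a_2$. The limit is thus $\psi(\infty)\|a_1\|^2+\psi(0)\|a_2\|^2$, as required. ∎

**Proof of Corollary 4.** The Sherman–Morrison formula gives $n^{-1}H_x^T(C+\epsilon_0I_n)^{-1}H_x\to M_{x,0}$. The components of $Ph_x$ are linearly independent, so

$$Q_\beta=\operatorname{tr}(M_{x,\beta}^{-1})/\operatorname{tr}(M_{x,0}^{-1}).$$

If these components lie in $\mathcal O^\perp\subset\ker R$, then $M_{x,\beta}=M_{x,0}$. Otherwise, $M_{x,\infty}-M_{x,0}$ is $\psi(\infty)-\psi(0)$ times a nonzero positive semidefinite matrix. This factor vanishes exactly when $\epsilon_0=\sigma^2$. For that loading,

$$\frac{\psi(u)}{\psi(0)}=\begin{cases}4\sigma^4/(4\sigma^4-u^2),&u\le\sigma^2,\\ 1+\sigma^2/(2\sigma^2+u),&u\ge\sigma^2,\end{cases}$$

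which lies in $(1,4/3]$ for $0<u<\infty$. The claims follow because $M\mapsto\operatorname{tr}(M^{-1})$ is strictly decreasing on positive definite matrices. ∎

### 6.4 Signals of any rank

Let $\mathcal K_t$ be the operator on $L^2(\mu)$ with kernel $1(|K|\le t)$, and put $\omega(t)=\|\mathcal K_t\|\le1$. This is a sublevel set operator in the sense of Carbery et al. (1999). We bound it by the standard passage through oscillatory integrals.

**Lemma 12** *Assume (A4). As $t\downarrow0$, $\omega(t)=O(\sqrt t)$ if $m_*\ge1$, and $\omega(t)=O(t\log(1/t))$ if $m_*\ge2$.*

**Proof** We use the following estimate of Hörmander (1973). Let $\Phi(y,y')$ be real and smooth, and let $\chi$ be smooth with compact support. If a fixed $k\times k$ minor of the mixed Hessian of $\Phi$ has no zero on that support, the kernel $\chi e^{i\lambda\Phi}$ has $L^2$ operator norm $O((1+|\lambda|)^{-k/2})$. The case of a proper minor follows by freezing the other variables.

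Let $k=\min(m_*,2)$. Center coordinates $(y,y')$ at a zero of $K$, and put $\Phi=e^{a\cdot y+b\cdot y'}K$. Its mixed Hessian at the origin is $(a\;\,I_2)\,\Gamma\,(b\;\,I_2)^T$. As $a$ varies, the row space of $(a\;\,I_2)$ ranges over a dense open set of planes in $\mathbb R^3$. We can therefore choose $a,b$ so that this Hessian has rank at least $k$.

Near the origin, $1(|K|\le t)\le\exp(4-\Phi^2/t^2)$. Fourier inversion bounds the norm of the localized kernel by

$$c\int_{\mathbb R}e^{-\lambda^2/4}(1+|\lambda|/t)^{-k/2}\,d\lambda,$$

which has the stated order. For small $t$, finitely many such neighborhoods cover $\{|K|\le t\}$. The bounded density transfers the estimate to $L^2(\mu)$. ∎

**Proof of Theorem 6.** Let $N$ have zero diagonal and off-diagonal entries $1(|K(s_i,s_j)|\le t)$, where $t=c\tau$ with $c$ large. By (6.2), $\|D\|\le\tau(1+\|N\|)$ with probability tending to one.

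We construct a Schur weight for $N$. Put

$$\gamma=\omega(t)+\sqrt{\log(n)/n},\qquad p=\sum_{j\ge0}(2\gamma)^{-j}\mathcal K_t^j1.$$

Then $p\ge1$, $\|p\|\le2$ and $\mathcal K_tp=2\gamma(p-1)$. Since $\mathcal K_tp\le\int p\,d\mu\le2$ pointwise, we also have $p\le1+1/\gamma$.

A sum $S$ of independent variables in $[0,b]$ satisfies $\mathbb Ee^{S/b}\le e^{2\mathbb ES/b}$. So it exceeds $2\mathbb ES+2b\log n$ with probability at most $n^{-2}$. Apply this conditionally on each $s_i$. With probability at least $1-1/n$, for all $i$,

$$\sum_jN_{ij}p(s_j)\le4n\gamma\,p(s_i)+2(1+1/\gamma)\log n\le8n\gamma\,p(s_i).$$

Schur's test now gives

$$\|D\|=O_p\big(n\tau\,\omega(c\tau)+\tau\sqrt{n\log n}\big).$$

By $\omega\le1$ and Lemma 12, this is $o_p(1)$ in all three cases. Take $\delta_n=\eta+\|D\|/\sigma^2$. The claim about the index follows from its monotonicity and homogeneity. ∎

**Proof of Theorem 7.** Entrywise,

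$$|D_{ij}|\le\tau\,1(|c_{ij}|\le2\tau)+|\hat c_{ij}-c_{ij}|,$$

and $c_{ii}>2\tau$ for large $n$. Clipping is the Frobenius projection onto the positive semidefinite cone, so it does not increase the distance to $C$. Let $L$ have rows $\ell(s_i)^T$, and put $\Delta=\|\hat C(\tau)_+-LL^T\|$. By (6.2),

$$\Delta^2=O_p(1+n^2/J+n^2\tau^2p_\tau).$$

Split any vector as $w=w_1+w_2$, with $w_1$ in the range of $L$ and $L^Tw_2=0$. Since $w_2^T\hat C(\tau)_+w_2\ge0$,

$$\begin{aligned}w^T\tilde Cw&\ge|L^Tw|^2-\Delta|w_1|^2-2\Delta|w_1||w_2|+\epsilon_0|w_2|^2\\&\ge|L^Tw|^2-(\Delta+\Delta^2/\epsilon_0)|w_1|^2.\end{aligned}$$

The matrix $L^TL/n$ has a positive definite limit. Hence $\tilde C\succeq(1-\delta)_+LL^T$, where $\delta=O_p((1+\Delta^2)/n)$. Because $LL^T=\sum_jH_j\Sigma_jH_j^T$, every filter with $W^TH_k=I_d$ satisfies $W^T\tilde CW\succeq(1-\delta)_+\Sigma_k$.

Conversely, linear independence provides such a filter with $W^TH_j=0$ for $j\ne k$ and $\|W\|^2=O_p(1/n)$. For this filter,

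$$W^T\tilde CW\preceq\Sigma_k+(\Delta+\epsilon_0)\|W\|^2I_d.$$

The two bounds give the stated rate. Finally, $p_\tau\log n\to0$ under (A3) by (6.4), and under (A4) with $m_*\ge1$ because $p_\tau\le\omega(2\tau)$. ∎

### 6.5 The spherical head

**Proof of Proposition 8.** By scaling, take $\alpha=1$. The coordinates $y$ and $\vartheta$ are independent and uniform. Conditioning on $y$ shows that $|g|$ has density

$$f(v)=\frac1\pi\int_{\{y\in[-1,1]:\,Z(y)>0\}}\frac{V(y)^{3/2}}{\sqrt{Z(y)}}\,dy,\qquad Z(y)=1-y^2-v^2V(y)^3.$$

At $v=0$ this equals the stated $\rho$.

Since $Z''\le-2$ on $[-1,1]$, the domain of integration is empty or an interval $(y_1,y_2)$ between two roots. On that interval, $Z(y)\ge(y-y_1)(y_2-y)$. Since $V$ decreases, the root equations give $y_1^2\le y_2^2$, so the midpoint $\bar y$ is nonnegative. With $l=(y_2-y_1)/2\le1$,

$$f(v)\le\frac1\pi\int_0^\pi V(\bar y+l\cos u)^{3/2}du\le\frac1\pi\int_0^\pi V(l\cos u)^{3/2}du\le\rho.$$

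The last step holds because the integral is an even convex function of $l$. Fatou's lemma gives $\liminf_{v\downarrow0}f(v)\ge\rho$. Thus (A3) holds, and Theorem 1(2) gives $\kappa=2\rho/3$.

Every field generated at $x$ vanishes at $s=x/|x|$. So $g$ lies outside the span of $h_x$ unless $x$ is in the nodal plane.

Next, take a bounded nonzero $a\in\mathcal O\cap g^\perp$, and let $U(x)=\int a(s)|s-x|^{-1}d\mu(s)$. Then

$$\int a(s)\frac{x\times s}{|s-x|^3}\,d\mu(s)=x\times\nabla U(x).$$

Suppose this analytic function vanished on a set of positive volume. Then $U$ would be radial and harmonic in the ball, hence constant. Expansion in spherical harmonics would make $a$ constant, which is impossible because $a$ is nonzero and odd under reflection in the nodal plane. So $Ph_x$ is not orthogonal to $\mathcal O$ for almost every $x$. This proves (1).

For (2), $r=2$, and every nonzero combination of the components of $\ell$ is a nonzero linear function of $s$ times a positive smooth function. Such a combination never vanishes together with its tangential gradient. Hence the $2\times3$ matrix $(\ell,\partial_1\ell,\partial_2\ell)$ has rank two everywhere. The matrix $\Gamma(s,s')$ is the transpose of this matrix at $s$ times its value at $s'$, so it also has rank two. ∎
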